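# THE COST OF DELAY-AGNOSTIC STEPSIZES IN ASYNCHRONOUS PARALLEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asynchronous method AsyFLEXA can be run with diminishing stepsizes chosen without knowing the delay bound $\tau$. We determine the cost of this choice under uniform random block selection. On a fixed LASSO problem with four variables, no preset nonsummable stepsize sequence guarantees a fixed accuracy in a number of iterations polynomial, or even quasi-polynomial, in $\tau$. A stepsize tuned to $\tau$ needs only $O(\tau)$ iterations. For stepsizes $k^{-\alpha}$ with $1/2<\alpha<1$, the worst-case count is $\exp(\Theta(\tau^{1/\alpha-1}))$. For harmonic stepsizes $a/k$, on unconstrained problems with $N$ scalar blocks and linearized surrogates, the count is $\exp(O(\tau^{a(\rho-1)/(2N)}))$ in the convex case and $\exp(O(\tau^{a(\rho-1)/N}))$ in the nonconvex case. Here $\rho>1$ is the Chazan–Miranker spectral radius. We give examples that attain the first exponent and come arbitrarily close to the second.

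**Index Terms—** Asynchronous algorithms; diminishing stepsizes; inconsistent read; lower bounds; LASSO.

## 1. INTRODUCTION

We study asynchronous block methods for the problem

$$\min_{x\in\mathcal X}\ F(x)\triangleq f(x)+G(x),\tag{1}$$

where $f$ is smooth and possibly nonconvex, $G$ is convex and separable, and $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N$.

Cannelli, Facchinei, Kungurtsev and Scutari [1] introduced AsyFLEXA for (1) and gave two kinds of guarantees. Stepsizes tuned to the delay bound $\tau$ yield an iteration complexity bound. Diminishing stepsizes need no information on $\tau$, and yield stationarity of the limit points of bounded iterates. The experiments in [1] use the second option, with

$$\gamma_{k+1}=\gamma_k(1-\mu\gamma_k),\qquad \gamma_0=1,\quad \mu=10^{-6}.\tag{2}$$

We ask whether the two guarantees can be combined: can one stepsize sequence have a reasonable complexity for every $\tau$?

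Later work has improved the tuned theory [2], and constant stepsizes of order $1/\tau$ suffice for smooth problems [3] and convex composite ones [4]. Knowledge of $\tau$ can be avoided by measuring delays [5], by using a different master–worker iteration [6], or, for asynchronous stochastic gradient descent, by tuning to the number of workers [7]. For a projected stochastic gradient method, [8] finds that preset diminishing stepsizes match delay-adaptive ones.

Our main contribution is a negative answer for AsyFLEXA, with matching upper bounds. We show that i) on one small LASSO problem, every preset nonsummable stepsize sequence has superpolynomial complexity in $\tau$; ii) for the diminishing stepsizes of [1], the complexity is governed by the total stepsize spent before the steps become small relative to the delay; and iii) for harmonic rules such as (2), on unconstrained problems with scalar blocks and linearized surrogates, the logarithm of the complexity grows at most like an explicit power of $\tau$, with a sharp exponent in both the convex and the nonconvex case.

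The closest lower bound we know is due to Yang, Li, Fatkhullin and He [9]. They show that polynomially decaying stepsizes that ignore the *smoothness constant* cost a factor exponential in that constant. Such factors already appear in the upper bounds of [10]. In our example the curvature can be overestimated by any amount, the loss comes from the delay, and the stepsize sequence is arbitrary. For fixed stepsizes, Cheung, Cole and Tao [11] construct asynchronous schedules that stall coordinate descent. The classical theory of Chazan and Miranker [12] and Baudet [13] (see also [14, Ch. 6]) gives convergence under arbitrary delays when a spectral radius $\rho$ is below one. We quantify the regime $\rho>1$: when $F$ is bounded below, the worst growth rate is exactly half of what the Lipschitz estimate of that theory allows.

## 2. MODEL AND ALGORITHM

We work in the setting of [1, 2]. One constant $L\ge c$ bounds the Lipschitz constants in A2 and B3.

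**Assumption A.**

- **(A1)** Each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex.
- **(A2)** $f$ is $C^1$ near $\mathcal X$, and each $\nabla_i f$ is $L$-Lipschitz on $\mathcal X$.
- **(A3)** $G(x)=\sum_i g_i(x_i)$ is convex and $L_G$-Lipschitz on $\mathcal X$.
- **(A4)** $F$ attains its minimum $F^*$ on $\mathcal X$.

**Assumption B (Surrogates).** The functions $\tilde f_i:\mathcal X_i\times\mathcal X\to\mathbb R$ satisfy:

- **(B1)** $\tilde f_i(\cdot\,;y)$ is $C^1$ and $c$-strongly convex.
- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_i f(y)$.
- **(B3)** $\nabla\tilde f_i(z;\cdot)$ is $L$-Lipschitz for every $z$.

The best response is $\hat x_i(y)\triangleq\arg\min_{z\in\mathcal X_i}\{\tilde f_i(z;y)+g_i(z)\}$. By B1 and B3 it is $(L/c)$-Lipschitz. The *linearized surrogate* is

$$\tilde f_i(z;y)=\nabla_i f(y)^T(z-y_i)+\tfrac c2\|z-y_i\|^2.\tag{3}$$

**Asynchronous updates.** A *schedule* is a deterministic sequence $\gamma_k\in(0,1]$ with $\Gamma(k)\triangleq\sum_{j<k}\gamma_j\to\infty$. We set $\Gamma(\infty)=\infty$.

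> **Algorithm 1 (AsyFLEXA [1]).** Given $x^0\in\mathcal X$, for $k=0,1,\dots$:
>
> (S.1) An index $i=i^k$ and delays $d_1^k,\dots,d_N^k\in\{0,\dots,k\}$ are realized.
>
> (S.2) The vector $\tilde x^k$ with blocks $x_j^{k-d_j^k}$ is read.
>
> (S.3) Set $w_k=\hat x_i(\tilde x^k)-x_i^k$ and $x_i^{k+1}=x_i^k+\gamma_kw_k$. The other blocks are unchanged.

Write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on the history before iteration $k$.

**Assumption C (Indices and delays).**

- **(C1)** $d_j^k\le\tau$ for all $j$ and $k$, where $\tau\ge1$.
- **(C2)** $\mathbb P_k(i^k=i)\ge p>0$ for all $i$ and $k$.

As in [1], delays may depend on the index and on the history. Selection is *uniform* if $p=1/N$. In our lower bounds the selection is uniform and the delays are functions of the indices drawn so far, so the additional condition C3 of [1] holds too.

**Complexity.** Fix $\epsilon\in(0,1)$. The stationarity measure of [1] is

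$$M_F(x)\triangleq x-\arg\min_{y\in\mathcal X}\{\nabla f(x)^T(y-x)+G(y)+\tfrac12\|y-x\|^2\}.$$

Let $T$ be the first $k$ with $\|M_F(x^k)\|^2\le\epsilon$. Fix the problem, the surrogates, $x^0$ and the schedule. Then $\mathcal T(\tau)$ denotes the least $k$, possibly infinite, such that $\mathbb P(T\le k)\ge1/2$ for every process with uniform selection satisfying C1.

### 2.1. Examples and special cases

**Example 1: LASSO with one observation.** Let $N=2m\ge4$ and $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, with scalar blocks. Put $U=\sum_iu_i$, $V=\sum_iv_i$, $s=U-V$, and

$$f(x)=\tfrac12s^2,\qquad G(x)=\|x\|_1.$$

The unique solution is $0$. We use (3) with any $c\ge1$. This is the LASSO surrogate of [1, Sec. 3], with the proximal weight held fixed at $c-1$. The starting point is

$$u_1^0=2N,\quad u_2^0=-2N(m+1)-1,\quad u_i^0=0\ (i\ge3),\quad v_i^0=-2N\ (i\ge1),$$

so that $s^0=-1$.

**An initial outage.** Give each variable its own core, and call two distinct variables *mates* if both belong to $u$ or both to $v$. During an outage, each core reads its mates at their initial values and all other variables, including its own, without delay. An outage of length $\tau$ covers the iterations $k<\tau$, and all later delays are zero. For $N=4$, this means that two of the six links start late.

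**Harmonic schedules.** A schedule is *harmonic with constant $a>0$* if $\gamma_k=O(1/k)$ and $\Gamma(k)=a\log k+O(1)$. Rule (2) is harmonic with $a=1/\mu$. Indeed, $1/\gamma_{k+1}=1/\gamma_k+\mu/(1-\mu\gamma_k)$ gives first $1/\gamma_k\ge1+\mu k$, and then $1/\gamma_k=\mu k+O(\log k)$.

### 2.2. Iteration complexity

The first result needs only a single outage.

**Theorem 1.** *For Example 1, every schedule and all sufficiently large $\tau$,*

$$\Gamma(\mathcal T(\tau))\ge\exp\big(\Gamma(\tau)/(11Nc)\big).$$

Smaller steps reduce the right side, but they also slow the growth of the left side. No choice resolves this conflict.

**Corollary 2.** *Let $Q:\mathbb N\to\mathbb N$ satisfy $Q(Q(\tau))\le e^\tau$ for large $\tau$, as polynomials and quasi-polynomials do. For Example 1 and every schedule, $\mathcal T(\tau)>Q(\tau)$ for infinitely many $\tau$.*

To obtain two-sided bounds, let $K_h(\tau)$ be the least $K$ such that $\gamma_k+\dots+\gamma_{k+\tau}\le h$ for all $k\ge K$. It is finite if $\gamma_k\to0$. Define the *exposure*

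$$\Xi_h(\tau)\triangleq\Gamma(K_h(\tau)),$$

which satisfies $\Xi_h(\tau)\ge\Gamma(\tau)-h$. Set $h_0=c/(4L)$ and $\kappa=1+L/c$. The diminishing stepsizes of [1] satisfy the following condition.

**Assumption D (Stepsizes).** The schedule is nonincreasing and $\sum_k\gamma_k^2<\infty$.

**Theorem 3.** *(a) Under Assumptions A–C, if $\Xi=\Xi_{h_0}(\tau)$ is finite, then*

$$\mathbb E\,\Gamma(T)\le\Xi+1+\frac{C}{p\epsilon}\,e^{2\kappa\Xi},$$

*where $C$ depends only on the problem, the surrogates and $x^0$.*

*(b) For Example 1 there is $h=h(N,c)$ such that, under Assumption D, $\Gamma(\mathcal T(\tau))\ge e^{\Xi_h(\tau)/h}$ for all large $\tau$.*

The tuned stepsize $h_0/(\tau+1)$ has $\Xi=0$, so (a) gives $\mathcal T(\tau)=O(\tau)$, in line with [3, 4]. For $\gamma_k=(k+1)^{-\alpha}$ with $1/2<\alpha<1$, we have $K_h(\tau)\sim(\tau/h)^{1/\alpha}$. Hence $\log\mathcal T(\tau)=O(\tau^{1/\alpha-1})$ under A and B, and Example 1 attains this order.

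For harmonic schedules, the constant multiplying $\Xi$ becomes an exponent of $\tau$. We determine it in the following setting.

**Assumption E.** The blocks are scalar, $\mathcal X=\mathbb R^N$, and the surrogate is (3). The map $J(y)=y-\nabla f(y)/c$ satisfies $|J(y)-J(y')|\le R|y-y'|$ componentwise, where $R$ is a symmetric nonnegative matrix with spectral radius $\rho>1$.

A matrix $R$ of this kind always exists under A2. Put

$$\beta\triangleq\frac{\rho-1}{2N}.$$

**Theorem 4.** *Assume A, E and uniform selection.*

*(a) If $\sum_k\gamma_k^2<\infty$, then for arbitrary delays, bounded or not,*

$$\mathbb E\max_{j\le k}\|x^j-x^0\|^2\le Ce^{2\beta\Gamma(k)}.$$

*(b) For a harmonic schedule with constant $a$, $\log\mathcal T(\tau)=O(\tau^{2a\beta})$. If $f$ is convex, then $\log\mathcal T(\tau)=O(\tau^{a\beta})$.*

*(c) Example 1 has $\rho=1+(N-2)/c$. It attains the rate in (a), and $\log\mathcal T(\tau)=\Theta(\tau^{a\beta})$ for every harmonic schedule.*

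*(d) Fix a harmonic schedule and a sufficiently small $\eta>0$. For all large $\tau$, one can add a function $\phi_\tau(u_1)$ to $f$ in Example 1 so that*

$$\rho=1+(N-2+\eta)/c,\qquad \log\mathcal T(\tau)\ge C^{-1}\tau^{a(N-2)/(Nc)},$$

*with $C$ independent of $\tau$. The function $\phi_\tau$ is nonnegative, vanishes for $u_1\le4N$, and has an $\eta$-Lipschitz derivative.*

The constants in (a) and (b) depend only on $N,c,L,L_G,\rho,\epsilon$, the schedule, $F(x^0)-F^*$ and $\|\nabla f(x^0)\|$, and in the convex case on the initial distance to a solution. These data do not vary with $\tau$ in (d). Letting $\eta\to0$ therefore shows that the factor 2 in the nonconvex exponent cannot be reduced.

Boundedness below is essential in (a). For $f=-\frac c2(\rho-1)\|x\|^2$ and $G=0$, the mean iterate grows at rate $2\beta$ instead of $\beta$, even without delays. For rule (2), with $N=4$ and $c=1$, part (c) reads $\log\mathcal T(\tau)=\Theta(\tau^{250000})$.

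## 3. PROOFS

The letter $C$ denotes constants independent of $k$ and $\tau$. Upper bounds on $\mathbb E\,\Gamma(T)$ give upper bounds on $\Gamma(\mathcal T(\tau))$ by Markov's inequality. A lower bound on $\Gamma(T)$ that holds with probability above $1/2$ is also a lower bound on $\Gamma(\mathcal T(\tau))$.

### 3.1. The outage

Let $S(y)=\operatorname{sign}(y)(|y|-1)^+$. In Example 1, the *target* $t_i$ of a variable is the exact minimizer of $F$ in that variable, given the values read. The targets of $u_i$ and $v_i$ are

$$S\Big(\tilde V-\sum_{l\ne i}\tilde u_l\Big)\quad\text{and}\quad S\Big(\tilde U-\sum_{l\ne i}\tilde v_l\Big).\tag{4}$$

**Lemma 5.** *In Example 1:*

*(a) If a core reads its own variable without delay, its update is $x_i\leftarrow x_i+\gamma_k\theta(t_i-x_i)$ for some $\theta\in[1/c,1]$.*

*(b) If $\|x\|_\infty\ge N$, then $\|M_F(x)\|\ge1$.*

*(c) If $T\ge l$ and all delays vanish from iteration $l$ on, then $\Gamma(T)\ge\min(U^l,V^l)-N^2$.*

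*Proof.* (a) For $c=1$ we have $\hat x_i=t_i$. For $c>1$, $\hat x_i$ is the proximal point of $x_i$, with weight $c-1$, for a 1-strongly convex function minimized at $t_i$. This proximal map is nondecreasing, fixes $t_i$, and is $(1-1/c)$-Lipschitz.

(b) From the definition of $M_F$,

$$M_F(x)_i\text{ is the projection of }x_i\text{ onto }[\nabla_if(x)-1,\ \nabla_if(x)+1].\tag{5}$$

By symmetry assume $s\ge0$. The $N$ numbers $u_i,-v_i$ have a nonnegative sum and one has modulus at least $N$, so one is at least 1. By (5), the corresponding component of $M_F$ has modulus at least 1.

(c) Let $\Phi(x)=\|x\|_1-|s|$, so that $\Phi\ge2\min(U,V)$. Without delays, the step in variable $i$ is $-(\gamma_k/c)(\nabla_if+\xi)$ with $|\xi|\le1$. Its gradient part lowers $|s|$ by exactly its own length, and so cannot lower $\Phi$. The remaining part lowers $\Phi$ by at most $2\gamma_k$. If $T$ is finite, (b) gives $\Phi(x^T)<N^2$, and the claim follows. ∎

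**Lemma 6.** *Run Example 1 with uniform selection and an outage that never ends. Let $Z_k=\sum_i(x_i^k-x_i^0)$. Every variable is nondecreasing, $\min(U^k,V^k)\ge Z_k/N-C$, and almost surely*

$$\liminf_k\frac{\log(Z_k+2)}{\Gamma(k)}\ge\frac1{10Nc}.\tag{6}$$

*If $\sum_k\gamma_k^2<\infty$, then with $\beta=(N-2)/(2Nc)$, almost surely*

$$\inf_k\,(Z_k+2)e^{-\beta\Gamma(k)}>0.\tag{7}$$

*Proof.* Let $\delta$ denote displacement from $x^0$. By (4), the target displacements of $u_i$ and $v_i$ are $\varphi_i(\delta V)$ and $\psi(\delta U)$, where

$$\varphi_i(y)=S(u_i^0+1+y)-u_i^0,\qquad\psi(y)=S(y-2N-1)+2N.$$

These functions are nondecreasing, $\varphi_2(0)=2$, and for $y\ge0$,

$$y\le\varphi_i(y)\le y+2,\qquad\max(y-2,\,3y/4)\le\psi(y)\le y.$$

Initially no variable exceeds its target. By Lemma 5(a), an update raises one variable at most to its target, and it lowers no target. Hence all variables are nondecreasing and never exceed their targets. In particular $\delta V\le m\,\delta U$ and $\delta U\le m(\delta V+2)$, which gives the bound on $\min(U,V)$.

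The gaps $e_i=t_i-x_i$ lie in $[0,Z+2]$. The bounds on $\varphi_i$ and $\psi$ give

$$\sum_ie_i\ge\max\{Z/2,\ 2-Z\}\ge\frac{Z+2}5,\qquad\sum_ie_i\ge(m-1)Z-2m.\tag{8}$$

Put $Y_k=\log(Z_k+2)$. By Lemma 5(a),

$$\log\Big(1+\frac{\gamma_ke_{i^k}}{c(Z_k+2)}\Big)\le Y_{k+1}-Y_k\le\gamma_k.$$

Since $\log(1+y)\ge y/2$ on $[0,1]$, the first bound in (8) yields $\mathbb E_k[Y_{k+1}-Y_k]\ge\gamma_k/(10Nc)$. The martingale part of $Y_k$ has increments of modulus at most $\gamma_k$, and $\sum_k\gamma_k^2/\Gamma(k+1)^2<\infty$. By the martingale strong law this part is $o(\Gamma(k))$, which proves (6).

Using $\log(1+y)\ge y-y^2/2$ and the second bound in (8), we also have

$$\mathbb E_k[Y_{k+1}-Y_k]\ge\beta\gamma_k-\frac{2\gamma_k}{Z_k+2}-\frac{\gamma_k^2}2.$$

The middle term is almost surely summable by (6). If $\sum_k\gamma_k^2<\infty$, the last term is summable and the martingale part converges. This proves (7). ∎

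**Proof of Theorem 1.** Use an outage of length $\tau$. Up to time $\tau$ the iterates are those of Lemma 6, so $u_1\ge2N$, and $T>\tau$ by Lemma 5(b). Lemma 5(c) gives

$$\Gamma(T)\ge Z_\tau/N-C.\tag{9}$$

By (6), the right side exceeds $e^{\Gamma(\tau)/(11Nc)}$ with probability tending to one. ∎

**Proof of Corollary 2.** Suppose $\mathcal T(\tau)\le Q(\tau)$ for all large $\tau$. Take $\tau_0$ large, and set $\tau_{j+1}=Q(\tau_j)$ and $y_j=\Gamma(\tau_j)/(22Nc)$. Theorem 1 gives inductively

$$y_{j+1}\ge e^{2y_j}/(22Nc)\ge e^{y_j},$$

and in particular $\tau_{j+1}>\tau_j$. Writing $\exp^{\circ j}$ for the $j$-fold exponential, we obtain

$$\exp^{\circ2j}(y_0)\le y_{2j}\le\tau_{2j}\le\exp^{\circ j}(\tau_0).$$

Thus $\exp^{\circ j}(y_0)\le\tau_0$ for all $j$, which is impossible. ∎

### 3.2. Proof of Theorem 3

**Part (a).** We use a Lyapunov function of the kind in [2, 3], with a condition on window sums of stepsizes as in [5]. Let

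$$D_k=\sum_{j=(k-\tau)^+}^{k-1}\gamma_j\|w_j\|,\qquad P_k=\sum_{j=(k-\tau)^+}^{k-1}\gamma_j\|w_j\|^2,$$

so that $\|\tilde x^k-x^k\|\le D_k$. Write $i=i^k$ and $\hat x=\hat x_i(\tilde x^k)$. The vector $\xi=-\nabla\tilde f_i(\hat x;\tilde x^k)$ is a subgradient at $\hat x$ of $g_i$ restricted to $\mathcal X_i$. For $\zeta=\xi+\nabla_if(x^k)$, Assumption B gives

$$\zeta^Tw_k\le-c\|w_k\|^2+LD_k\|w_k\|,\qquad\|\zeta\|\le L(D_k+2\|w_k\|).$$

For the second bound, compare both $-\xi$ and $\nabla_if(x^k)$ with $\nabla_if(\hat x,x_{-i}^k)$. The descent lemma and convexity of $g_i$ now yield

$$F(x^{k+1})-F(x^k)\le-\gamma_k(c-L\gamma_k/2)\|w_k\|^2+L\gamma_kD_k\|w_k\|.\tag{10}$$

Since $\hat x$ is the proximal point of $\hat x+\xi$ and proximal maps are nonexpansive,

$$\|M_F(x^k)_i\|\le2\|w_k\|+\|\zeta\|\le C(\|w_k\|+D_k).\tag{11}$$

*Late iterations.* For $k\ge k_0\triangleq K_{h_0}(\tau)+\tau$, define

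$$W_k=F(x^k)-F^*+L\sum_{j=k-\tau}^{k-1}(\gamma_k+\dots+\gamma_{j+\tau})\,\gamma_j\|w_j\|^2.$$

Then $0\le W_k\le F(x^k)-F^*+LP_k$. From $k$ to $k+1$, the last term of $W_k$ increases by at most $L\gamma_k(h_0\|w_k\|^2-P_k)$. Cauchy–Schwarz gives $D_k^2\le h_0P_k$, so $2D_k\|w_k\|\le P_k+h_0\|w_k\|^2$. With (10), $\gamma_k\le h_0$ and $2Lh_0=c/2$, we get

$$W_{k+1}\le W_k-\tfrac{\gamma_k}2\big(c\|w_k\|^2+LP_k\big).\tag{12}$$

By (11), (12) and C2, every deterministic $l\ge k_0$ satisfies $p\sum_{k\ge l}\gamma_k\mathbb E\|M_F(x^k)\|^2\le C\,\mathbb EW_l$. Since $\|M_F(x^k)\|^2>\epsilon$ for $k<T$,

$$\mathbb E\,\Gamma(T)\le\Gamma(l)+C\,\mathbb EW_l/(p\epsilon).\tag{13}$$

*Early iterations.* Let $\Lambda_k=\sum_{j<k}\gamma_j\|w_j\|$ and $y_k=\max_i\|\hat x_i(x^0)-x_i^0\|+\kappa\Lambda_k$. The Lipschitz property of $\hat x_i$ gives $\|w_k\|\le y_k$. Hence $y_{k+1}\le(1+\kappa\gamma_k)y_k$, and $y_k\le y_0e^{\kappa\Gamma(k)}$.

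Summing (10) with $D_k\le\Lambda_k$ gives $F(x^k)\le F(x^0)+L\Lambda_k^2/2$. Also $P_{k_0}\le h_0y_{k_0}^2$ and $\Gamma(k_0)\le\Xi+h_0$. Therefore $W_{k_0}\le Ce^{2\kappa\Xi}$, and (13) with $l=k_0$ proves (a).

**Part (b).** Divide the iterations into consecutive intervals with stepsize sums in $[4Nc,4Nc+1]$. Call an interval *good* if each variable receives total stepsize at least $2c$ in it. By Chebyshev's inequality, an interval $I$ fails to be good with probability at most $C\sum_{k\in I}\gamma_k^2$. So almost surely all but finitely many intervals are good. Lemma 5(a) and $e^{-2}<1/4$ imply:

($*$) If a variable is at least $y$ at the start of a good interval, and its targets there are at least $y'\ge y$, then it stays at least $y$ and ends at least $(y+3y')/4$.

In an unending outage all targets tend to infinity by Lemma 6, and so do all variables by ($*$). We can thus fix an interval endpoint $n_1$, independent of $\tau$, such that with probability at least $3/4$ all later intervals are good and $\min_i(x_i^{n_1}-x_i^0)\ge8$. We work on this event.

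Set $n_0=0$. For $j\ge1$, let $n_{j+1}$ lie $\nu$ intervals after $n_j$, where $\frac34(3/2)^{\nu-2}\ge4m+5$. Run the outage until $n_1$. At iteration $k$ of *phase* $j$, meaning $n_j\le k<n_{j+1}$, a core reads:

- its own variable without delay;
- its mates at time $n_{j-1}$;
- each variable of the other group at its maximum over the times $n_j,\dots,k$.

Let $b_j$ and $M_j$ be the smallest and largest entries of $x^{n_j}-x^{n_{j-1}}$, and let $\sigma_j=|s^{n_{j-1}}|+1$. We have $b_1\ge4\sigma_1$, and we claim that

$$b_j\ge4\sigma_j\quad\Longrightarrow\quad b_{j+1}\ge\max(4\sigma_{j+1},\,12b_j).\tag{14}$$

Measure displacements in phase $j$ from $x^{n_{j-1}}$. By (4), each target displacement is at least the sum of the displacements read from the other group, minus $\sigma_j$. This is at least $2b_j-\sigma_j\ge b_j$, so all displacements stay at least $b_j$.

Suppose $M_j$ is attained in $u$; the other case is symmetric. The target displacements in $v$ are at least $M_j$ throughout the phase. By ($*$), after one interval the displacements in $v$ are at least $3M_j/4$. The target displacements in $u$ are then at least $3M_j/2-\sigma_j\ge M_j$. So after two intervals all displacements are at least $3M_j/4\ge3\sigma_j$.

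If all displacements are at least $y\ge3\sigma_j$, later target displacements are at least $5y/3$, and one more interval raises the bound to $3y/2$. The phase therefore ends with displacements at least $(4m+5)M_j$. Hence $b_{j+1}\ge4(m+1)M_j$, while $\sigma_{j+1}\le\sigma_j+mM_j\le(m+1)M_j$. This proves (14). It also shows that $u_1\ge2N$ throughout, so $T$ is not reached during the phases.

It remains to check C1. Let $h=2\nu(4Nc+1)$ and $\tau\ge n_2$. The outage and phase 1 then respect the delay bound. For $j\ge2$, the stepsizes on $[n_{j-1},n_{j+1})$ sum to at most $h$. If $n_{j-1}<K_h(\tau)$, monotonicity of the schedule implies that those on $[n_{j-1},n_{j-1}+\tau]$ sum to more than $h$. Thus $n_{j+1}-n_{j-1}\le\tau$, and phase $j$ satisfies C1.

Let $j^*$ be the least index with $n_{j^*}\ge K_h(\tau)$, and use zero delays from $n_{j^*}$ on. Then $j^*\ge2(\Xi_h(\tau)-\Gamma(n_1))/h$. By (14) and Lemma 5(c), $\Gamma(T)\ge12^{j^*-1}-C$. Since $\Xi_h(\tau)\to\infty$, this exceeds $e^{\Xi_h(\tau)/h}$ for large $\tau$. ∎

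### 3.3. Proof of Theorem 4

**Part (a).** As in the classical theory [14], we enclose all possible reads in a box. The additional step is to follow the objective value at the *center* of the box.

Let $[z_i^k-r_i^k,\,z_i^k+r_i^k]$ be the smallest interval containing $x_i^0\pm1$ and $x_i^0,\dots,x_i^k$. Put $q_k=\|r^k\|^2\ge N$. Then $|\tilde x^k-z^k|\le r^k$, $|z^k-x^0|\le r^k$, and $\max_{j\le k}\|x^j-x^0\|^2\le4q_k$.

At iteration $k$, with $i=i^k$, the radius $r_i$ grows by some $\Delta_k\ge0$, and $z_i$ moves by $\sigma\Delta_k$ with $\sigma=\pm1$. If $\Delta_k>0$, then

$$r_i^k+2\Delta_k=\sigma(x_i^{k+1}-z_i^k)\le(1-\gamma_k)r_i^k+\gamma_k\sigma\big(\hat x_i(\tilde x^k)-z_i^k\big).$$

Since $|\hat x_i(y)-J_i(y)|\le L_G/c$, Assumption E gives

$$\frac{2\Delta_k}{\gamma_k}\le-\frac\sigma c\nabla_if(z^k)+\big((R-I)r^k\big)_i+\frac{L_G}c.\tag{15}$$

In particular, $\Delta_k\le C\gamma_k\sqrt{q_k}$. Define

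$$\Psi_k=\frac{F(z^k)-F^*}c+\frac12(r^k)^T(\rho I-R)r^k\ \ge0.$$

Smoothness of $f$ and Lipschitz continuity of $G$ imply

$$\Psi_{k+1}-\Psi_k\le\Delta_k\Big[\frac\sigma c\nabla_if(z^k)+\big((\rho I-R)r^k\big)_i\Big]+C(\Delta_k+\Delta_k^2).$$

Adding $\Delta_k$ times (15) cancels both the gradient and $R$:

$$\frac{2\Delta_k^2}{\gamma_k}+\Psi_{k+1}-\Psi_k\le(\rho-1)r_i^k\Delta_k+C(\Delta_k+\Delta_k^2).\tag{16}$$

This also holds when $\Delta_k=0$.

Divide (16) by $q_k$ and sum over $k<n$. Three of the resulting sums are controlled uniformly in $n$:

- Since $\Psi_k\ge0$ and $q_k$ is nondecreasing, $\sum(\Psi_{k+1}-\Psi_k)/q_k\ge-\Psi_0/q_0$.
- We have $\sum\Delta_k^2/q_k\le C\sum\gamma_k^2$.
- Since $\|r^{k+1}\|_1=\|r^k\|_1+\Delta_k\le C\|r^k\|_1$, we have $\Delta_k/q_k\le C(\|r^k\|_1^{-1}-\|r^{k+1}\|_1^{-1})$, which telescopes.

Set

$$A_n=\sum_{k<n}\frac{r_{i^k}^k\Delta_k}{q_k},\qquad\Sigma_n=\sum_{k<n}\gamma_k\frac{(r_{i^k}^k)^2}{q_k}.$$

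Using the inequality between arithmetic and geometric means on the left and (16) on the right,

$$2(\rho-1)A_n-\frac{(\rho-1)^2}2\Sigma_n\le\sum_{k<n}\frac{2\Delta_k^2}{\gamma_kq_k}\le(\rho-1)A_n+C.$$

Thus $2A_n\le(\rho-1)\Sigma_n+C$. From $q_{k+1}=q_k+2r_{i^k}^k\Delta_k+\Delta_k^2$ we get $\log q_n\le2A_n+C$, and so $q_n\le Ce^{(\rho-1)\Sigma_n}$.

The ratio $(r_{i^k}^k)^2/q_k$ lies in $[0,1]$ and has conditional mean $1/N$. Hoeffding's lemma, applied successively, gives

$$\mathbb Eq_n\le C\exp\Big(\frac{\rho-1}N\Gamma(n)+\frac{(\rho-1)^2}8\sum_k\gamma_k^2\Big)\le Ce^{2\beta\Gamma(n)}.\tag{17}$$

**Part (b).** Let $B=\tau^{a\beta}$ and $k_1=K_{h_0}(\tau)+2\tau$. Since $\gamma_k=O(1/k)$, we have $k_1=O(\tau)$, so $\mathbb Eq_{k_1}\le CB^2$ by (17). Moreover $F(x^{k_1})-F^*\le Cq_{k_1}$, and $w_j^2\le Cq_{k_1}$ for $j<k_1$. Hence $\mathbb EW_{k_1}\le CB^2$, and (13) gives $\mathbb E\,\Gamma(T)=O(B^2)$. This is the first claim. By (12), also

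$$\sum_{k\ge k_1}\gamma_k\,\mathbb E[w_k^2+P_k]\le CB^2.\tag{18}$$

Now let $f$ be convex, let $x^*$ be a solution, and put $\bar w^k=\hat x(x^k)-x^k\in\mathbb R^N$. We have $c\bar w^k=-\nabla f(x^k)-\xi$ with $\xi\in\partial G(x^k+\bar w^k)$. Convexity gives

$$c\,(\bar w^k)^T(x^k-x^*)\le-(F(x^k)-F^*)+2L_G\|\bar w^k\|.$$

Also $|w_k-\bar w^k_{i^k}|\le(L/c)D_k$. For $k\ge k_1$, Cauchy–Schwarz gives $D_k^2\le C(\tau/k)P_k$. Consequently,

$$\|\bar w^k\|\le1+C\,\mathbb E_k[w_k^2+P_k],\qquad D_k\|x^k-x^*\|\le CP_k+\frac\tau k\|x^k-x^*\|^2.$$

Expanding the square, $E_k\triangleq\mathbb E\|x^k-x^*\|^2$ therefore satisfies

$$E_{k+1}\le\Big(1+\frac{C\gamma_k\tau}k\Big)E_k-\frac{2\gamma_k}{Nc}\mathbb E[F(x^k)-F^*]+C\gamma_k\big(1+\mathbb E[w_k^2+P_k]\big).$$

Let $k_2$ be the first index with $\Gamma(k_2)-\Gamma(k_1)\ge B$. We have $\sum_{k\ge k_1}\gamma_k\tau/k\le C$ and $E_{k_1}\le CB^2$. The recursion and (18) thus give $\sum_{k_1\le k<k_2}\gamma_k\mathbb E[F(x^k)-F^*]\le CB^2$.

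By (18), the same bound holds with $W_k$ in place of $F(x^k)-F^*$. Since $W_k$ is nonincreasing, $\mathbb EW_{k_2}\le CB$. Now (13) with $l=k_2$ yields $\mathbb E\,\Gamma(T)=O(B)$.

**Part (c).** In Example 1, take $R$ with diagonal entries $1-1/c$ and all other entries $1/c$. Its spectral radius is $1+(N-2)/c$, so $\beta$ agrees with the constant in Lemma 6. By (7), the rate in (a) is attained. By (7) and (9), with probability at least $3/4$, $\Gamma(T)\ge C^{-1}\tau^{a\beta}-C$. This matches (b).

**Part (d).** We use the outage to carry $u_1$ over a hill whose far side is long and gently sloped. Throughout, $\beta=(N-2)/(2Nc)$ and $B_k=e^{\beta\Gamma(k)}$.

*The unperturbed outage.* Let $\delta^k=x^k-x^0$. Then $\mathbb E_k[\delta^{k+1}-\delta^k]=\gamma_k(A\delta^k+O(1))$, where $I+NcA$ is the adjacency matrix of the complete bipartite graph between $u$ and $v$. The symmetric matrix $A$ has eigenvector $\mathbf 1$ and is negative definite on $\mathbf 1^\perp$.

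Let $y^k$ be the projection of $\delta^k$ onto $\mathbf 1^\perp$. Part (a) gives $\mathbb E\|\delta^k\|^2\le CB_k^2$, so

$$\mathbb E\|y^{k+1}\|^2\le\mathbb E\|y^k\|^2+C\gamma_kB_k+C\gamma_k^2B_k^2.$$

Since $\sum_{j<k}\gamma_jB_j\le B_k/\beta$, Kronecker's lemma gives $\mathbb E\|y^k\|^2=o(B_k^2)$. Combine this with (7) and part (a). There are constants $0<b<b'$ such that, for each large $k$, with probability at least $0.9$,

$$bB_k\le x_i^k\le b'B_k\ \text{ for all }i,\qquad|s^k|\le bB_k/10.\tag{19}$$

*The hill.* Put $\ell=bB_\tau/10$. Let $\phi_\tau$ vanish on $(-\infty,\ell]$. Its derivative rises with slope $\eta$ to $\eta\ell$, falls with slope $-\eta$ to $-5$, stays at $-5$ until $\eta\ell^2/10$, and then rises with slope $\eta$ to zero, where it remains. For large $\tau$ we have $\phi_\tau\ge0$, $|\phi_\tau'|\le\eta\ell$, and

$$\phi_\tau'=-5\quad\text{on }\mathcal I\triangleq[4\ell,\ \eta\ell^2/10].$$

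Assumption E holds with $R+(\eta/c)I$, where $R$ is the matrix from part (c).

*Crossing the hill.* Run the original and perturbed problems with the same indices and an outage of length $\tau$. Let $k'$ be the last index with $b'B_{k'}<\ell$. Then

$$0<\Gamma(\tau)-\Gamma(k')\le H\triangleq1+\beta^{-1}\log(10b'/b).$$

We work on the event, of probability at least $0.8$, that the original run satisfies (19) at both $k'$ and $\tau$.

By monotonicity, $u_1<\ell$ through time $k'$. The two runs therefore agree until then, and neither reaches $T$. Afterwards the best response maps of the two problems differ by at most $\eta\ell$. During the outage, the distance $\varrho_k$ between the runs thus obeys

$$\varrho_{k+1}\le(1+\kappa\gamma_k)\varrho_k+\gamma_k\eta\ell,$$

with the constant $\kappa$ of Example 1. If $\eta\le e^{-(\kappa+\beta)H}/N$, it follows that $\varrho_k\le\ell e^{-\beta H}/N\le bB_{k'}/(10N)$ for $k'\le k\le\tau$.

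All variables of the perturbed run then exceed 1 on $[k',\tau]$. Applying (5) to $u_2$ when $s\ge0$, and to $v_1$ when $s\le0$, gives $\|M_F\|\ge1$ there. At time $\tau$ the perturbed run has $9\ell\le u_1\le C\ell$ and $|s|\le2\ell$.

*The far side.* From time $\tau$ on there are no delays. While $u_1\in\mathcal I$, the following three facts hold.

First, $u_1-(s-4)^+$ is nondecreasing. An update of $u_1$ changes $u_1$ and $s$ by the same amount, which is at least $-(s-4)^+$. Any other update replaces $s$ by a convex combination of $s$ and a point of $[-1,1]$. Hence $u_1\ge7\ell$.

Second, each step has length at most $(\gamma_k/c)|s^k|+6\gamma_k$, which is at most $|s^k|-|s^{k+1}|+12\gamma_k$. Hence $u_1^k\le C\ell+12\Gamma(k)$.

Third, $\|M_F\|\ge1$. By (5), the $u_1$-component can have modulus below 1 only if $s>3$, and then the $v_1$-component is below $-2$.

The first two facts keep $u_1$ in $\mathcal I$ as long as $C\ell+12\Gamma(k)\le\eta\ell^2/10$. The third then gives $\Gamma(T)\ge C^{-1}\ell^2$ for large $\tau$. Since $\ell^2$ has order $\tau^{a(N-2)/(Nc)}$, the proof is complete. ∎

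## 4. CONCLUSIONS

The convergence theory of AsyFLEXA with preset, delay-agnostic stepsizes cannot be supplemented by a complexity bound polynomial in the delay, even for a four-variable LASSO problem. We found the order of the logarithm of the complexity for stepsizes $k^{-\alpha}$ with $1/2<\alpha<1$. For harmonic stepsizes, under Assumption E, we found its sharp convex and nonconvex exponents. The lower bounds use an unbounded feasible set and the reuse of stale values, as occurs in message-passing systems. They do not cover stepsizes or proximal weights that react to observed delays or iterates.
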